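\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\tcbset{boxsep=0mm,boxrule=0pt,colframe=white,arc=0mm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\sig}{\hat\sigma^2_{B}}
\newcommand{\sigmax}{\hat\sigma^2_{B,\max}}

\title{SGD with Decreasing Stochastic Polyak Stepsizes:\\ Bounded Iterates and Exact Convergence from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orvieto, Lacoste-Julien and Loizou~\cite{orvieto} showed that stochastic gradient descent (SGD) with their decreasing stochastic Polyak stepsize (DecSPS) converges at rate $\mathcal{O}(1/\sqrt K)$ on sums of smooth, strongly convex functions, assuming neither interpolation nor bounded iterates. Their proof has two stages: (i) a rate for bounded trajectories, obtained by summation by parts, and (ii) a bound on the trajectory, obtained by comparison with an auxiliary recursion. We replace both stages with one chain of inequalities for one potential. The increments of the potential give the rate, and the same increments keep it non-negative, which bounds the iterates. The proof needs no auxiliary lemma and no case distinction. It recovers the theorem in full, with a constant that is never larger, and covers every non-decreasing scaling sequence $c_k\ge1$.
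\end{abstract}

\section{Introduction}

This note concerns the finite-sum problem
\begin{equation}
\min_{x\in\R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],
\end{equation}
whose components are convex, smooth and bounded below. We fix a minimizer $x^*$ and write $f_\SC:=\frac{1}{|\SC|}\sum_{i\in\SC}f_i$. From a given point $x^0$, SGD iterates $x^{k+1}=x^k-\gamma_k\nabla f_{\SC_k}(x^k)$, where the minibatches $\SC_k$ are independent, uniformly random subsets of $[n]$ of size $B$. Its output is the average $\bar x^K:=\frac1K\sum_{k=0}^{K-1}x^k$.

Guarantees for adaptive choices of $\gamma_k$ often assume that the iterates stay bounded. The main theorem of~\cite{orvieto} shows that DecSPS does not need this assumption when the $f_i$ are strongly convex. Our aim is a direct proof of that theorem.

\subsection{Background and Technical Preliminaries}

For each minibatch $\SC$, fix a number $\ell^*_\SC\le\inf f_\SC$. Given $\gamma_b>0$ and a deterministic sequence $1\le c_0\le c_1\le\cdots$, the stepsize of~\cite{orvieto} is
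\begin{tcolorbox}
\begin{equation}
\tag{DecSPS}
\gamma_k:=\frac1{c_k}\min\left\{\frac{f_{\SC_k}(x^k)-\ell^*_{\SC_k}}{\|\nabla f_{\SC_k}(x^k)\|^2},\ c_{k-1}\gamma_{k-1}\right\},\qquad c_{-1}:=c_0,\quad\gamma_{-1}:=\gamma_b .
\end{equation}
\end{tcolorbox}
\noindent If the sampled gradient vanishes, we read the ratio as $+\infty$; the iterate then stays in place and the next iteration draws a new minibatch.

\paragraph{Regularity.} If each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, we put $\mu:=\min_i\mu_i$ and $L:=\max_iL_i$. Averaging the defining inequalities gives, for all $\SC$, $x$ and $y$,
\begin{equation}
\label{eq:reg}
\frac\mu2\|y-x\|^2\ \le\ f_\SC(y)-f_\SC(x)-\langle\nabla f_\SC(x),y-x\rangle\ \le\ \frac L2\|y-x\|^2 .
\end{equation}
In particular $\mu\le L$. For merely convex components, \eqref{eq:reg} holds with $\mu=0$.

\paragraph{Constants.} We keep the notation of~\cite{orvieto}:
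\[
\sig:=\Exp_\SC[f_\SC(x^*)-\ell^*_\SC],\qquad
\sigmax:=\max_{|\SC|=B}[f_\SC(x^*)-\ell^*_\SC],\qquad
\tilde L:=\max\Big\{L,\frac1{2c_0\gamma_b}\Big\}.
\]

\subsection{Main Contributions}

\begin{itemize}
\item In \S\ref{sec:proof}, we prove the main theorem of~\cite{orvieto} from \eqref{eq:reg} and Jensen's inequality. The rate and the bound on the iterates both come from the single chain~\eqref{eq:chain}. Table~\ref{tab} lists what this removes from the original argument.
\item In \S\ref{sec:convex}, we apply the same chain with $\mu=0$. This recovers the convex theorem of~\cite{orvieto} and handles coercive losses.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
\toprule
 & \textbf{Proof in~\cite[App.~E]{orvieto}} & \textbf{This paper}\\
\midrule
One-step estimates of $\|x^{k+1}-x^*\|^2$ & two & one\\
Summation over $k$ & by parts & telescoping\\
Bound on the iterates & separate proposition & sign of the potential\\
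Auxiliary scalar recursion & induction with two cases & none\\
Scaling sequence & $c_k=\sqrt{k+1}$ & any non-decreasing $c_k\ge1$\\
Radius depends on $L$ & yes & no\\
\bottomrule
\end{tabular}
\caption{The two proofs of Thm.~\ref{thm:source}. Appendix~\ref{app:related} gives a fuller comparison.}
\label{tab}
\end{table}

\section{Background on DecSPS}

The statement to be proved is the following.

\begin{thm}[Main result of~\cite{orvieto}: Prop.~1 and Thm.~4 there]
\label{thm:source}
Suppose that each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth. Run SGD with DecSPS and $c_k=\sqrt{k+1}$, and set
\[
D^2_{\max}:=\max\left\{\|x^0-x^*\|^2,\ \frac{2\gamma_b\sigmax}{\min\{\mu/(2L),\,\mu\gamma_b\}}\right\}.
\]
Then $\|x^k-x^*\|^2\le D^2_{\max}$ almost surely for all $k$, and for all $K\ge1$,
\[
\Exp[f(\bar x^K)-f(x^*)]\le\frac{2\tilde LD^2_{\max}+2\sig}{\sqrt K}.
\]
\end{thm}

\paragraph{Related work on decreasing Polyak stepsizes.}
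DecSPS descends from Polyak's stepsize~\cite{polyak} through the stochastic version of Loizou et al.~\cite{loizou}. The later analyses known to us treat the rate and the boundedness of the iterates as separate questions. Jiang and Stich~\cite{jiang} prove a bounded-domain rate for their variant AdaSPS and then add a boundedness lemma. Bauschke and Tran~\cite{bauschke} extend the boundedness stage beyond strong convexity and quote the rate from~\cite{orvieto}. Analyses of momentum and extragradient variants take boundedness as a hypothesis~\cite[Thm.~3.6]{oikonomou},~\cite[Assumption~4.5]{yoon}. Exact convergence is also known for Polyak stepsizes whose cap tends to zero~\cite{sebbouh,zhang}, but these are different algorithms.

\paragraph{Ideas taken from earlier work.}
The lower bound on the Polyak ratio is standard~\cite{loizou}. Dividing by a monotone stepsize before summing is the device of Zinkevich~\cite{zinkevich}, and its use for DecSPS is due to~\cite{orvieto}. Potentials proportional to $\|x^k-x^*\|^2/\gamma_{k-1}$ are classical; see Bansal and Gupta~\cite{bansal}. Our radius has the same form as the one in~\cite{jiang}. What we have not seen before is that, after a suitable shift, one inequality both telescopes and preserves the sign needed for the telescoping.

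\section{DecSPS: Convergence from a single potential}

The proof follows the room left inside a ball of radius $R$ around $x^*$, measured in units of the last stepsize:
\begin{tcolorbox}
\begin{equation}
\label{eq:potential}
P_k:=\frac{R^2-\|x^k-x^*\|^2}{\gamma_{k-1}} .
\end{equation}
\end{tcolorbox}
\noindent While $P_k\ge0$, shrinking the stepsize can only raise the potential, so changes of stepsize create no error terms. A bad minibatch can lower it by a bounded amount. Near $x^*$ the potential is large enough to absorb this loss, and near the boundary strong convexity offsets it.

\subsection{Convergence under strong convexity}
\label{sec:proof}

\begin{thm}
\label{thm:main}
Suppose that each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth. Run SGD with DecSPS and any sequence $1\le c_0\le c_1\le\cdots$, and set
\[
R^2:=\max\big\{\|x^0-x^*\|^2,\ 2\sigmax/\mu,\ 2\gamma_b\sigmax\big\}.
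\]
Then $\|x^k-x^*\|^2\le R^2$ for every $k$ and every sequence of minibatches, and for all $K\ge1$,
\begin{equation}
\label{eq:rate}
\Exp[f(\bar x^K)-f(x^*)]\le\frac{2c_{K-1}\tilde LR^2}{K}+\frac{\sig}{K}\sum_{k=0}^{K-1}\frac1{c_k}.
\end{equation}
\end{thm}

\begin{proof}
Write $r_k:=\|x^k-x^*\|^2$, $g_k:=\nabla f_{\SC_k}(x^k)$ and
\[
u_k:=f_{\SC_k}(x^k)-\ell^*_{\SC_k},\qquad
v_k:=f_{\SC_k}(x^*)-\ell^*_{\SC_k},\qquad
e_k:=\Big(2-\frac1{c_k}\Big)u_k-2v_k .
\]
Since $u_k\ge0$ and $c_k\ge1$, we have $e_k\ge-2\sigmax$.

\medskip\noindent\emph{One step.}
Smoothness gives $\ell^*_{\SC_k}\le f_{\SC_k}(x^k-g_k/L)\le f_{\SC_k}(x^k)-\|g_k\|^2/(2L)$, so $u_k/\|g_k\|^2\ge1/(2L)$. By definition, $c_k\gamma_k$ is the minimum of $c_0\gamma_b$ and the ratios $u_j/\|g_j\|^2$ with $j\le k$. Hence
\begin{equation}
\label{eq:step}
\frac1{2\tilde Lc_k}\le\gamma_k\le\gamma_{k-1}\le\gamma_b,\qquad\gamma_k\|g_k\|^2\le\frac{u_k}{c_k}.
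\end{equation}
Strong convexity gives $2\langle g_k,x^k-x^*\rangle\ge\mu r_k+2(u_k-v_k)$, and therefore
\begin{equation}
\label{eq:one}
\frac{r_k-r_{k+1}}{\gamma_k}=2\langle g_k,x^k-x^*\rangle-\gamma_k\|g_k\|^2\ge\mu r_k+e_k .
\end{equation}

\noindent\emph{The potential.}
We have $P_0\ge0$. If $P_k\ge0$, then
\begin{tcolorbox}
\begin{equation}
\label{eq:chain}
P_{k+1}=\frac{R^2-r_k}{\gamma_k}+\frac{r_k-r_{k+1}}{\gamma_k}
\ \ge\ P_k+\mu r_k+e_k
\ \ge\ \min\Big\{\frac1{\gamma_b},\mu\Big\}R^2-2\sigmax\ \ge\ 0 .
\end{equation}
\end{tcolorbox}
\noindent The first inequality uses $\gamma_k\le\gamma_{k-1}$ and \eqref{eq:one}. The second uses $P_k\ge(R^2-r_k)/\gamma_b$, $0\le r_k\le R^2$ and $e_k\ge-2\sigmax$. The third is the choice of $R$. By induction, \eqref{eq:chain} holds for all $k$. Thus $r_k\le R^2$ and $e_k\le P_{k+1}-P_k$, so
\begin{equation}
\label{eq:sum}
\sum_{k=0}^{K-1}e_k\le P_K\le\frac{R^2}{\gamma_{K-1}}\le2c_{K-1}\tilde LR^2 .
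\end{equation}

\noindent\emph{Expectation.}
Let $\delta_k:=\Exp[f(x^k)-f(x^*)]\ge0$. As $\SC_k$ is independent of $x^k$, we have $\Exp u_k=\delta_k+\sig$ and $\Exp v_k=\sig$. Hence
\[
\Exp e_k=\Big(2-\frac1{c_k}\Big)\delta_k-\frac{\sig}{c_k}\ \ge\ \delta_k-\frac{\sig}{c_k}.
\]
Taking expectations in \eqref{eq:sum}, dividing by $K$ and applying Jensen's inequality gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:source}]
The second entry in $D^2_{\max}$ equals $\max\{2\sigmax/\mu,\ (2L/\mu)\cdot2\gamma_b\sigmax\}$, so $\mu\le L$ gives $R^2\le D^2_{\max}$. Apply Thm.~\ref{thm:main}, with $c_{K-1}=\sqrt K$ and $\sum_{k=0}^{K-1}(k+1)^{-1/2}\le2\sqrt K$.
\end{proof}

\begin{remark}[Dependence on $L$]
The radius $R$ does not involve $L$. With the other constants fixed and $\sigmax>0$, the bound~\eqref{eq:rate} therefore grows linearly in $L$, while the bound of Thm.~\ref{thm:source} grows quadratically.
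\end{remark}

\begin{remark}[Can the radius be reduced?]
It cannot be reduced by any universal factor. Take $n=2$, $B=1$, $f_1(x)=\frac12(x-1)^2$, $f_2(x)=\frac12(x+1)^2$, $\ell^*_\SC=0$, $\gamma_b=1$, $c_k=\sqrt{k+1}$ and $x^0=x^*=0$. Then $R=1$. With probability $2^{-k}$ the first $k$ draws are all $f_1$, in which case $x^k=1-\prod_{j=1}^{k}\big(1-\frac1{2\sqrt j}\big)$. This value tends to $1$.
\end{remark}

\subsection{Extension to the convex setting}
\label{sec:convex}

Strong convexity was needed only to keep $P_k$ non-negative. The next result gives two other ways to secure this sign.

\begin{prop}
\label{prop:convex}
Suppose that each $f_i$ is convex and $L_i$-smooth, and run SGD with DecSPS and any sequence $1\le c_0\le c_1\le\cdots$.
\begin{enumerate}
\item[(a)] The bound \eqref{eq:rate} holds with $R^2$ replaced by $\Exp[D^2]$, where $D^2:=\max_{0\le k<K}\|x^k-x^*\|^2$.
\item[(b)] Suppose that some $\rho\ge0$ satisfies $f_\SC(x)-\ell^*_\SC\ge2(f_\SC(x^*)-\ell^*_\SC)$ whenever $|\SC|=B$ and $\|x-x^*\|>\rho$. Then both conclusions of Thm.~\ref{thm:main} hold with $R^2:=\max\{\|x^0-x^*\|^2,\ \rho^2+2\gamma_b\sigmax\}$.
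\end{enumerate}
\end{prop}

Part (a) is Thm.~3 of~\cite{orvieto}, with the random quantity $D^2$ placed under the expectation; any almost sure bound on $D^2$ may be substituted. The hypothesis of (b) holds whenever every $f_\SC$ is coercive, a setting in which boundedness is due to Bauschke and Tran~\cite{bauschke}. Both parts are proved in Appendix~\ref{app:convex}.

\section{Conclusions and Future Work}

For DecSPS, the bound on the iterates and the convergence rate follow from one inequality for the potential~\eqref{eq:potential}. The argument does not improve the order $1/\sqrt K$, and it does not address the $\mathcal{O}(1/K)$ question raised in~\cite{orvieto}. It would be of interest to know whether a similar potential removes the boundedness hypothesis for the momentum and extragradient variants.

\appendix

\section{Comparison with closely related work}
\label{app:related}

\paragraph{Orvieto, Lacoste-Julien and Loizou~\cite{orvieto}.}
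Their first stage (App.~E.2) derives \eqref{eq:one} with $\mu=0$, sums by parts and bounds every $r_k$ by $D^2$. Their second stage (App.~E.3) expands $r_{k+1}$ again to obtain $r_{k+1}\le(1-\mu\gamma_k)r_k+2\gamma_kv_k$. It bounds the first $\gamma_k$ from below and the second from above, and then invokes a lemma on the recursion $z^{k+1}=(1-a/\sqrt{k+1})z^k+b/\sqrt{k+1}$. The gap between these two bounds on $\gamma_k$ is how $L$ enters $D_{\max}$.

For a trajectory already known to be bounded, telescoping $P_k$ is algebraically equivalent to their summation by parts. The saving is that the second stage is no longer needed: the lower bound on $P_{k+1}$ that yields the rate is itself non-negative.

\paragraph{Jiang and Stich~\cite{jiang}.}
For AdaSPS, their Lemma~4 (stated in full in their App.~B.2) gives the squared radius $\max\{r_0,\ (2\sigmax+b)/\mu,\ (2\sigmax+b)\gamma_0\}$, where $b>0$ depends on the initialization. Our $R^2$ is this expression with $b=0$ and $\gamma_b$ in place of $\gamma_0$, so we claim no novelty for its form. They prove the lemma separately and insert it into their bounded-domain theorem.

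\paragraph{Bauschke and Tran~\cite{bauschke}.}
Their Thm.~3.8 proves boundedness for general schedules, under a level-set condition weaker than coercivity. It argues that a step from a distant point cannot move outward and that a step from a nearby point cannot go far. The proof of Prop.~\ref{prop:convex}(b) borrows this dichotomy; the proof of Thm.~\ref{thm:main} does not use it. To obtain a rate, their result must still be combined with the first stage of~\cite{orvieto}.

\section{Proof of Prop.~\ref{prop:convex}}
\label{app:convex}

We keep the notation of \S\ref{sec:proof}. The bounds \eqref{eq:step} and the estimate of $\Exp e_k$ are unchanged, and \eqref{eq:one} holds with $\mu=0$. For any $R$, the first inequality of \eqref{eq:chain} therefore reads
\begin{equation}
\label{eq:convex}
P_k\ge0\quad\Longrightarrow\quad P_{k+1}\ge P_k+e_k .
\end{equation}

(a) Fix a sequence of minibatches and take $R^2=D^2$. Then $P_k\ge0$ for $0\le k<K$, so \eqref{eq:convex} gives \eqref{eq:sum} with $D^2$ in place of $R^2$. Take expectations and conclude as in Thm.~\ref{thm:main}.

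(b) We have $P_0\ge0$. Suppose $P_k\ge0$. If $r_k>\rho^2$, then $e_k\ge u_k-2v_k\ge0$. Otherwise $P_k\ge(R^2-\rho^2)/\gamma_b\ge2\sigmax\ge-e_k$. In both cases \eqref{eq:convex} gives $P_{k+1}\ge P_k+e_k\ge0$. By induction $r_k\le R^2$ for all $k$ and \eqref{eq:sum} holds, and taking expectations gives \eqref{eq:rate}. \qed

\end{document}
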